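# Learning the critical penalty for multiple changepoint detection from spurious changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The right penalty for a penalised cost changepoint method depends on the noise distribution, its serial dependence, the loss and the type of change. We show that it can be learned from overfitted segmentations by a single rule: find the penalty at which $\sqrt T$ changepoints are fitted to $T$ observations, and multiply it by $2+\epsilon$. We treat two settings, each with a fixed but unknown noise law. The first is least squares detection of changes in mean, changes in slope, or spikes with a fixed known decay rate, under stationary Gaussian noise with summable autocovariances. The second is detection of changes in location with a bowl-shaped loss, under moment and curvature conditions, for noise that is independent or driven by a Markov chain with transition density bounded above and below.

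In both settings there is a critical penalty $\kappa\log T$. A smaller penalty $b\log T$ gives $T^{1-b/\kappa+o_P(1)}$ changepoints, provided the true changes are polynomially fewer. The rule therefore estimates $(1+\epsilon/2)\kappa\log T$. It is consistent if each change has signal strength at least a large enough multiple of $\log T$ within a suitable radius and there are at most $T^a$ changes. Here $a$ is a small constant in the first setting. In the second, for jumps bounded away from zero and infinity, any $a<1/2$ is allowed. No multiplier below 2 is consistent.

## 1 Introduction

Multiple changepoints are often estimated by minimising a measure of fit plus a penalty $\beta$ for each change. Exact algorithms exist for changes in mean (Killick et al., 2012), changes in slope (Fearnhead et al., 2019), spikes (Jewell and Witten, 2018) and robust losses (Fearnhead and Rigaill, 2019). All of them leave the choice of $\beta$ to the user.

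Theory gives an explicit choice when the noise is independent and Gaussian, starting with Yao (1988). Zheng, Eckley and Fearnhead (2022) reduce consistency to conditions on regions containing at most one change. They obtain the sufficient penalty $(2+\epsilon)\sigma^2\log T$ for the mean, slope and spike problems with $o(\log T)$ changes.

For other noise the available penalties are less usable. Some have an unspecified constant (Fearnhead and Rigaill, 2019). Others are of larger order than $\log T$ (Lavielle and Moulines, 2000; Cho and Fryzlewicz, 2024), or need a bound on the noise covariance (Romano et al., 2022). A popular remedy is to rescale by an estimated long-run variance, as in Dette et al. (2020). However, Section 3 shows that second moments do not determine the smallest consistent penalty.

Our first contribution is a general way to learn that penalty from the data. Under local conditions in the spirit of Zheng et al. (2022), the logarithm of the number of fitted changes is, to first order, linear in $\beta$. It falls from $\log T$ to $o(\log T)$ exactly where consistency begins. The penalty that gives $\sqrt T$ changes is therefore half of the critical one. The resulting rule uses nothing except the number of changepoints the algorithm returns.

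Our second contribution is to verify these conditions for three types of change under unknown Gaussian dependence, and for a wide class of losses under unknown non-Gaussian Markov noise. The critical constant solves a variational problem in the first case and is a large deviation exponent in the second. The user needs neither formula. For Gaussian changes in mean of a given minimum size, the rule works down to essentially the minimum spacing below which no penalty works. To our knowledge, no data-driven penalty was previously known to attain the consistency threshold under unknown dependence or an unknown noise distribution.

The rule has the form of the slope heuristics of Birgé and Massart (2007), in the threshold version described by Arlot (2019). There the threshold is a fixed fraction of the sample size, the selected dimension jumps, and doubling optimises prediction risk. Arlot lists large model collections and identification of the true model among the open directions. Related proposals for changepoints appear in Lebarbier (2005), Lavielle (2005) and Verzelen et al. (2023). Our factor of two comes instead from extrapolating an exponential tail, an idea familiar from sequence alignment (Karlin and Dembo, 1992; Olsen et al., 1999).

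## 2 General Framework

### 2.1 Problem setup

A *fit* to data $x_{1:T}$ is a real sequence $f=f_{1:T}$, with additive cost $\sum_t c_t(f_t)$. The type of change is specified by a function $(Df)_t$ of the values of $f$ on $\{t-q+1,\dots,t+1\}$. We call this set the *stencil* of $t$, and call $t$ a changepoint of $f$ if $(Df)_t\ne0$. For example, $(Df)_t=f_{t+1}-f_t$ gives changes in mean, with $q=1$.

For an integer interval $S$, let $k(f;S)$ count the changepoints whose stencils lie in $S$, and write $k(f)=k(f;(0,T])$. We assume that

$$\sum_{t=1}^T c_t(f_t)+\beta k(f)\tag{2.1}$$

has a minimiser, as it does in our applications. Let $\hat m(\beta)$ be the number of changepoints of any minimiser. Adding the optimality inequalities for two penalties shows that $\hat m$ is non-increasing. The proposed penalty is

$$\hat\beta_\epsilon=(2+\epsilon)\tilde\beta,\qquad \tilde\beta=\inf\{\beta>0:\hat m(\beta)\le\sqrt T\}.\tag{2.2}$$

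It can be found by bisection, or by the path algorithm of Haynes et al. (2017).

The true signal $f^*$ may depend on $T$. It has changepoints $\tau_1<\dots<\tau_{m^*}$ and segment lengths $\delta_j=\tau_j-\tau_{j-1}$, where $\tau_0=0$ and $\tau_{m^*+1}=T$. The *gain* of a fit on $S$ is

$$G(f;S)=\sum_{t\in S}\{c_t(f_t^*)-c_t(f_t)\}.$$

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Local region conditions

A region is *change-free* if it lies within some $(\tau_{j-1},\tau_j]$. The first condition says that such a region, of length $n$, has critical penalty $\kappa\log n$.

**Condition 2.1.** There are $\kappa\in(0,\infty)$ and an integer $g\ge1$ such that the following hold, uniformly over $T$, signals and change-free regions $S$. Here $n=|S|$ and $k=k(f;S)$.

(i) For each $\eta>0$ there are $c,C$ such that $P\{M_\eta(S)>x\}\le Ce^{-cx}$ for all $x\ge0$, where

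$$M_\eta(S)=\sup_f\big[G(f;S)-\{\kappa k\,1(k\ge g)+\eta(k+1)\}\log n\big].$$

(ii) For each $0<\gamma<\kappa$ and $A>0$, as $n\to\infty$,

$$P\Big[\sup_f\{G(f;S)-\gamma k\log n\}>A\log n\Big]\to1.$$

In our applications $g$ is the number of changepoints needed to fit a localised bump.

The second condition concerns the true changes. Choose integer radii with

$$q\le n_j\le\min\{\delta_j/2,\ \delta_{j+1}/2,\ T^{1-1/g}\log T\},\tag{2.3}$$

and put $N_j=(\tau_j-n_j,\tau_j+n_j]$. Split the data into *cells* $U_j=(\mu_{j-1},\mu_j]\supset N_j$, where $\mu_0=0$, $\mu_{m^*}=T$, and otherwise $\mu_j=\lfloor(\tau_j+\tau_{j+1})/2\rfloor$.

A cell $U_j$ is *correct* for a fit if it contains exactly one changepoint of the fit, and that changepoint has its stencil in $N_j$. Otherwise the cell is *wrong*. An event is *likely* if it fails with probability at most $CT^{-c}$, where $c$ and $C$ do not depend on $j$ or the signal.

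**Condition 2.2.** There is a finite $b^*>\kappa$ such that the following hold for each $\eta>0$.

(i) It is likely that every fit with $k(f;N_j)=0$ has $G(f;N_j)\le-(b^*-\eta)\log T$.

(ii) For some $\eta'>0$, the following is likely. Let $f$ be any fit for which $U_j$ and $U_{j+1}$ are correct, with gain at least $-\eta'\log T$ on each. Then there is a sequence $f'$ on $V=U_j\cup U_{j+1}$ with

$$k(f';V)\le2,\qquad G(f';V)\ge-\eta\log T,$$

which equals $f$ at the first $q$ points of $V$ and $f^*$ at the last $q$ points. There is another such sequence with the roles of $f$ and $f^*$ exchanged.

We call these sequences *joins*. They allow a fit to be repaired locally, so that errors from different segments do not accumulate.

### 2.3 Global changepoint consistency

Our first result counts the spurious changes. It makes no assumption on the sizes or spacing of the true ones.

**Theorem 2.1.** *Assume Condition 2.1.*

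*(i) If $0<b<\kappa$ and $m^*\le T^a$ for some $a<1-b/\kappa$, then*

$$\hat m(b\log T)=T^{1-b/\kappa+o_P(1)}.$$

*(ii) If $m^*\le T^a$ for some $a<1/2$, then $2\tilde\beta/\log T\to\kappa$ in probability.*

Let $\mathcal E(\beta)$ be the event that every minimiser of (2.1) has exactly $m^*$ changepoints $\hat\tau_j$, with $|\hat\tau_j-\tau_j|<n_j$ for all $j$.

**Theorem 2.2.** *Assume Conditions 2.1 and 2.2.*

*(i) Let $\kappa<b_1<b_2<b^*$. There is an $a>0$, depending only on $b_1$, $b_2$ and the constants in the conditions, with the following property. If $m^*\le T^a$ then, with probability tending to one, $\mathcal E(\beta)$ holds for all $\beta\in[b_1\log T,b_2\log T]$.*

*(ii) If $\epsilon>0$ and $(1+\epsilon/2)\kappa<b^*$, there is likewise an $a>0$ such that $m^*\le T^a$ implies $P\{\mathcal E(\hat\beta_\epsilon)\}\to1$.*

*(iii) If $-2<\epsilon<0$ and $m^*\le T^a$ for some $a<\min(|\epsilon|,1)/2$, then $\hat m(\hat\beta_\epsilon)=T^{|\epsilon|/2+o_P(1)}$.*

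Thus $\kappa\log T$ is the threshold for consistency, and the multiplier 2 is sharp whatever the value of $\kappa$. All proofs are in the appendices.

## 3 Applications

In this section $x_t=f_t^*+z_t$, where the law of the stationary noise $(z_t)$ does not depend on $T$. The size of the $j$th change is $\Delta_j=(Df^*)_{\tau_j}$.

### 3.1 Mean, slope and spike problems with autocorrelated noise

Let $(z_t)$ be centred and Gaussian, with autocovariances satisfying $r_0>0$ and $\sum_{i\in\mathbb Z}|r_i|<\infty$. Take $c_t(f_t)=(x_t-f_t)^2$. We consider three problems, with $\alpha\in(0,1)$ fixed and known.

| Problem | $(Df)_t$ | $q$ | $g$ | Signal strength $\mathcal S(\Delta,n)$ |
|---|---|---|---|---|
| Mean | $f_{t+1}-f_t$ | 1 | 2 | $\Delta^2n/2$ |
| Slope | $f_{t+1}-2f_t+f_{t-1}$ | 2 | 3 | $\Delta^2\dfrac{n(n^2-1)(2n^2+1)}{12(4n^2-1)}$ |
| Spike | $f_{t+1}-\alpha f_t$ | 1 | 1 | $\Delta^2\dfrac{1-\alpha^{2n}}{(1-\alpha^2)(1+\alpha^{2n})}$ |

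Here $\mathcal S(\Delta_j,n_j)$ is the squared distance on $N_j$ from $f^*$ to the fits with no changepoint. The first two expressions are in Zheng et al. (2022). The third differs from their Proposition 3.6, and is derived in Appendix B.

For $h\in\ell^2(\mathbb Z)$, let $k(h)$ be the number of non-zero entries of $Dh$. Define

$$\kappa=\sup\left\{\frac{2\operatorname{Var}\langle z,h\rangle}{k(h)\|h\|^2}:\ h\in\ell^2(\mathbb Z),\ 1\le k(h)<\infty\right\}.\tag{3.1}$$

**Proposition 3.1.** *In all three problems, Condition 2.1 holds with this $\kappa$.*

**Proposition 3.2.** *Let $b^*>\kappa$. Suppose the radii satisfy (2.3) and $\mathcal S(\Delta_j,n_j)\ge b^*\log T$. In the slope problem suppose also that $n_j\le\min(\delta_j,\delta_{j+1})/3$. Then Condition 2.2 holds.*

Combining these with Section 2.3 gives the following result.

**Theorem 3.1.** *In all three problems the conclusions of Theorem 2.1 hold. Let $\epsilon>0$ and $b^*>(1+\epsilon/2)\kappa$. There is an $a>0$ such that $P\{\mathcal E(\hat\beta_\epsilon)\}\to1$ whenever $m^*\le T^a$ and the radii are as in Proposition 3.2.*

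The theorem covers in-fill changes in slope, where $|\Delta_j|\asymp1/T$ and $n_j\asymp(T^2\log T)^{1/3}$. For spikes, taking $n_j=1$ gives exact recovery of the spike times.

For white noise, $\kappa=2r_0/g$. If all $r_i\ge0$, then $\kappa=(2/g)\sum_i r_i$ in the mean and slope problems. In general there is no such relation with the long-run variance: differenced white noise has $\sum_i r_i=0$, yet $\kappa>0$.

The next result shows that, to first order and in the worst case over signals, an oracle choice of penalty does no better than (2.2).

**Corollary 3.1.** *In the mean problem, fix $A,\Delta>0$. Consider signals with all $|\Delta_j|\ge\Delta$ and all $\delta_j\ge A\Delta^{-2}\log T$, and take $n_j=\lfloor A\Delta^{-2}(\log T)/2\rfloor$.*

*(i) If $\epsilon>0$ and $A>(4+2\epsilon)\kappa$, there is an $a>0$ such that $m^*\le T^a$ implies $P\{\mathcal E(\hat\beta_\epsilon)\}\to1$.*

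*(ii) If $A<4\kappa$, there are such signals, with $m^*=\lceil\log T\rceil$, for which $P\{\mathcal E(\beta)\text{ holds for some }\beta>0\}\to0$.*

### 3.2 Change-in-location problem with a general loss

Now let $f^*$ be piecewise constant and take $c_t(f_t)=\rho(x_t-f_t)$. Suppose that $z_t$ is a fixed function of $Y_t$, where $(Y_t)$ is a stationary Markov chain. We assume its transition kernel has a density, with respect to the stationary law, that lies in $[1/K,K]$ for some $K$. This includes i.i.d. noise, and hidden Markov noise with finitely many states and positive transition probabilities.

Put $R(u)=E\{\rho(z_1-u)-\rho(z_1)\}$ and $\omega(u)=\min(u^2,1)$. We assume the following throughout this subsection.

- **(L1)** The loss $\rho\ge0$ is locally Lipschitz, non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$. Either it is bounded or $\liminf_{|y|\to\infty}\rho(y)/|y|>0$.
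- **(L2)** The variable $\rho(z_1)$ has some finite exponential moment. For each $U$, so does the Lipschitz constant of $\rho$ on $[z_1-U,z_1+U]$.
- **(L3)** We have $R(u)\ge c\,\omega(u)$ for all $u$, and $|R'(u)|\le C|u|$ almost everywhere near zero. Also $P\{\rho(z_1)>\rho(0)\}>0$.

Examples include least squares with centred sub-Gaussian noise, and Huber or quantile losses with suitably centred noise that has exponential tails and a bounded, positive, continuous density. Bounded losses need no tail condition, so the biweight loss with Cauchy noise is covered. Gaussian changes in variance correspond to $\rho(y)=e^y-1-y$, applied to the logarithms of the squared data.

Define

$$W_n(u)=\sum_{t=1}^n\{\rho(z_t)-\rho(z_t-u)\},\qquad \lambda=\sup\Big\{\nu\ge0:\sup_{n,u}Ee^{\nu W_n(u)}<\infty\Big\}.$$

**Proposition 3.3.** *We have $0<\lambda<\infty$, and Condition 2.1 holds with $g=2$ and $\kappa=1/(2\lambda)$.*

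**Proposition 3.4.** *There is a constant $C$ such that Condition 2.2 holds whenever $b^*>\kappa$, the jumps are uniformly bounded, and the radii satisfy (2.3) and $n_j\omega(\Delta_j)\ge Cb^*\log T$.*

Theorem 2.2 therefore applies. The Markov structure also lets us treat many more changes.

**Theorem 3.2.** *The conclusions of Theorem 2.1 hold with $\kappa=1/(2\lambda)$. Moreover, there is a $C_0$, depending only on the loss and the noise, with the following property. Let $\epsilon>0$ and $a<1/2$. Suppose that $m^*\le T^a$, the jumps are uniformly bounded, and the radii satisfy (2.3) together with*

$$n_j\omega(\Delta_j)\ge C_0(1+\epsilon)\log T,\qquad \sum_jn_j\le\sqrt T.$$

*Then $P\{\mathcal E(\hat\beta_\epsilon)\}\to1$.*

For jumps bounded away from zero and infinity, the radii exist as soon as all segments are longer than a constant times $\log T$. The exponent $1/2$ cannot be improved for this rule, since it never returns more than $\sqrt T$ changes.

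For least squares with i.i.d. noise, $\kappa$ is the smallest $v$ such that $Ee^{sz_1}\le e^{vs^2/2}$ for all $s$. This constant is known from the theory of scan statistics (Shao, 1995), and it can exceed the variance by any factor. Hence no penalty that is a function of $T$ and the noise covariance alone can be critical for all such noise.

## 4 Discussion

The changepoints fitted at too small a penalty reveal how often the noise imitates a change, in the units of the cost being used. Our results show that this information is enough to calibrate the penalty sharply. The level $\sqrt T$ is a convenient choice rather than a necessary one: by Theorem 2.1, a pilot level $T^{1-u}$ has critical multiplier $1/u$.

The results are first-order asymptotics for a fixed stationary noise law. They give no finite-sample choice of $\epsilon$, and we have not studied the rule numerically. They do not cover long memory, least squares with tails heavier than Gaussian, or a decay rate tending to one. It would also be useful to find the best exponent $a$ in Theorem 3.1, and to treat non-Gaussian noise in the slope and spike problems.

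## Appendix A: Proofs of Section 2

**Proof of Theorem 2.1.** Write $G(f)=G(f;(0,T])$. Let $\hat f$ minimise (2.1) at $\beta=b\log T$, with $\hat m$ changepoints.

For $u\in(0,1]$, put $n=\lceil T^u\rceil$. Cut each true segment into blocks of length $n$ and at most one shorter block. There are at most $T/n+m^*+1$ blocks, of which at least $T/n-m^*-1$ have full length. Condition 2.1(i) bounds the mean of the positive part of $M_\eta$ on each block. Summing over blocks and using Markov's inequality gives, simultaneously for all $f$,

$$G(f)\le(\kappa+\eta)k(f)\log n+O_P\{(T^{1-u}+m^*)\log T\}.\tag{A.1}$$

For the upper bound, take $u<b/\kappa$ and choose $\eta$ with $(\kappa+\eta)u<b$. Comparison with $f^*$ gives $\beta(\hat m-m^*)\le G(\hat f)$. Hence $\hat m=O_P(T^{1-u}+m^*)$. Now let $u\uparrow b/\kappa$.

For the lower bound, take $u\in(b/\kappa,1)$ with $u<1-a$, and put $\gamma=b/u<\kappa$. Then $\gamma\log n\ge\beta$. Let $Q$ be the number of full blocks that carry a fit with $G-\beta k\ge(2q+1)\beta$. By Condition 2.1(ii) and Markov's inequality, $Q\ge T^{1-u}/2$ with probability tending to one.

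Substitute these fits into $f^*$. At most $2q$ stencils cross the ends of each block, so the resulting fit has $G-\beta k\ge\beta(Q-m^*)$. Therefore $G(\hat f)\ge\beta(Q-m^*)$. Applying (A.1) with $u=\eta=1$ yields $\hat m\ge cQ-O_P(m^*+1)$. Letting $u\downarrow b/\kappa$ proves (i).

Part (ii) follows from monotonicity of $\hat m$, by applying (i) with $b$ just below and just above $\kappa/2$. ∎

**Proof of Theorem 2.2.** Parts (ii) and (iii) follow from part (i), Theorem 2.1 and monotonicity. We prove (i).

If $m^*=0$, Condition 2.1(i) shows that, with probability tending to one, every fit with $k\ge1$ changepoints has gain less than $b_1k\log T$. Such a fit is beaten by $f^*$. So assume $m^*\ge1$.

For a fit with $k_j$ changepoints in $U_j$, define

$$e_j=\{\beta(k_j-1)-G(f;U_j)\}/\log T.$$

Its penalised cost exceeds that of $f^*$ by $\sum_je_j\log T$. Put $d=\min(b_1-\kappa,b^*-b_2)/2$. Apply Condition 2.2(ii) with $\eta=d/20$, and take the resulting $\eta'$ to be at most $d/20$.

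*Bounds for one cell.* Split $U_j$ at $\tau_j-n_j$, $\tau_j$ and $\tau_j+n_j$ into four change-free regions, two inner and two outer. For any $\eta>0$, it is likely that $M_\eta\le\eta\log T$ on each. With $k'=k(f;N_j)$, this gives

$$G(f;U_j)\le\kappa(k_j-k')\log T+\kappa k'1(k'\ge g)\log n_j+\eta(k_j+8)\log T.$$

If $k'\ge1$, then $(1-1/g)k'1(k'\ge g)\le k'-1$. So (2.3) implies, for large $T$,

$$e_j\ge(b_1-\kappa)(k_j-1)-C\eta k_j.$$

If $k'=0$, use Condition 2.2(i) on $N_j$ instead, to obtain

$$e_j\ge b^*-b_2+(b_1-\kappa)k_j-C\eta(k_j+1).$$

Here $C$ depends only on $\kappa$. For small enough $\eta$ it is therefore likely that, for all fits and all $\beta$ in the stated range,

$$e_j\ge-\eta'\ \text{ if $U_j$ is correct},\qquad e_j\ge d\ \text{ if $U_j$ is wrong}.\tag{A.2}$$

For small enough $a$, a union bound shows that (A.2) and the event in Condition 2.2(ii) hold for all $j$, with probability tending to one.

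*Local repair.* Suppose a minimiser has a wrong cell. Call two adjacent cells a *tame pair* if both have $e_j\le\eta'$. By (A.2) both are correct, so joins are available on them.

Extend from the wrong cell in each direction, up to and including the nearest tame pair, or to the end of the data if there is none. On either side, group the intermediate cells into adjacent pairs. These pairs are not tame, so each has non-negative total $e_j$. At most two intermediate cells are left over, and the tame pairs contain at most four cells. Thus $\sum e_j\ge d-6\eta'\ge7d/10$ over this stretch.

Replace the fit by the joins on the tame pairs, and by $f^*$ on the rest of the stretch. Stencils crossing the two ends of the stretch see unchanged values. Stencils crossing the inner ends of the joins see only $f^*$. So the changepoints outside the stretch are unchanged, and the stretch now contains no more changepoints than cells. Its total $\sum e_j$ is at most $d/10$, which contradicts optimality. Hence every cell is correct. ∎

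## Appendix B: Proofs of Section 3.1

Write $\bar r=\sum|r_i|$, $\sigma_\infty^2=\sum r_i$ and $X(h)=\langle z,h\rangle/\|h\|$, with $X(0)=0$. Since $\operatorname{Var}X(h)\le\bar r$ and $r_0>0$, we have $0<\kappa\le2\bar r$.

With $h=f-f^*$, the gain is $2\langle z,h\rangle-\|h\|^2$, and its maximum over multiples of $h$ is $X(h)^2$. On a change-free region, $f$ and $h$ have the same changepoints. By stationarity we take that region to be $(0,n]$.

### B.1 Proof of Proposition 3.1

A *piece* is a vector supported on an interval $I$ with $k(h;I)=0$. The pieces on $I$ form a space of dimension at most $q$. A union bound over intervals shows that, with probability tending to one,

$$|\langle z,h\rangle|\le C\|h\|\sqrt{\log n}\quad\text{for every piece in }(0,n].\tag{B.1}$$

The following lemma is the main step. For independent noise, the change of behaviour at $k=g$ is the phase transition of Shen et al. (2022).

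**Lemma B.1.** *For fixed $k\ge0$, the supremum of $X(h)^2$ over vectors on $(0,n]$ with $k$ changepoints is at most $\{\kappa k1(k\ge g)+o_P(1)\}\log n$.*

*Proof.* Take $\|h\|=1$ and fix a large integer $L$. We let $n\to\infty$ first. The notation $o_L(1)$ denotes a quantity that tends to zero as $L\to\infty$, uniformly in $n$ and $h$.

Call a vector *negligible* if it consists of $O(k+1)$ disjoint pieces and has norm $o_L(1)$. By (B.1), it contributes $o_L(1)\sqrt{\log n}$ to $X(h)$. Any part of $h$ within a distance of $0$ or $n$ that depends only on $k$ and $L$ contributes $O_P(1)$. We treat the mean and slope problems first.

*Step 1: decomposition.* The changepoints divide $(0,n]$ into $k+1$ intervals. On each such interval $I$, the vector $h$ is a polynomial of degree at most one, so it is bounded by $C|I|^{-1/2}$. In the slope problem the bound also holds at the left endpoint when $|I|\ge2$.

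For some $j\in\{0,\dots,k+1\}$, no interval has length in $(L^j,L^{j+1}]$. Call the intervals *short* or *long* according to which side of this gap they lie on. A *cluster* is a maximal run of short intervals. Clusters touching $0$ or $n$ contribute $O_P(1)$.

Let $(s,e]$ be any other cluster, with $k_i$ changepoints in $[s,e]$. In the mean problem put $v_i=h1_{(s,e]}$. In the slope problem, first subtract the chord joining $h_s$ to $h_e$. That chord is negligible, because its height is at most $CL^{-(j+1)/2}$ and its length is at most $(k+1)L^j$.

As a sequence on $\mathbb Z$, the vector $v_i$ has changepoints only among those $k_i$ points, and it vanishes if $k_i<g$. Call the clusters with $k_i\ge g$ *bumps*, and number them $1,\dots,p$. For each set of $k_i$ points, fix a $1/L$-net of the unit sphere of finitely supported sequences with changepoints in that set. Up to a negligible vector, $v_i$ is a multiple of a net point $w_i$.

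In the slope problem, discard each long interval that has two neighbours both more than $L$ times as long. On such an interval $h$ is bounded by its two end values, so this part is negligible.

For each remaining long interval $I$, with $2^l\le|I|<2^{l+1}$, move its endpoints inwards to multiples of $\lceil2^l/L\rceil$. This removes at most $4|I|/L$ points, and hence a negligible vector. On each shortened interval fix an orthonormal basis of the polynomials of degree less than $q$. Let $\mathcal B$ be the union of these bases.

The vectors in $\mathcal B$ and the $w_i$ form an orthonormal system, so

$$|X(h)|\le\{1+o_L(1)\}\Big\{\sum_{\phi\in\mathcal B}X(\phi)^2+\sum_{i=1}^pX(w_i)^2\Big\}^{1/2}+o_L(1)\sqrt{\log n}+O_P(1).\tag{B.2}$$

*Step 2: counting the systems.* Take as *anchors* the points $0$ and $n$, all changepoints of bumps, and every $g$th of the other changepoints. Any $g$ consecutive changepoints then include an anchor.

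In the mean problem every interval has an anchor as an endpoint. In the slope problem a retained interval $I$ either touches $0$ or $n$, or has a neighbour of length at most $L|I|$. In the latter case, one of the three endpoints of the two intervals is an anchor. So both endpoints of $I$ are always within $(L+1)|I|$ of an anchor.

Given the anchors, each shortened interval therefore has $O(\log n)$ possibilities. Each bump, together with its net point, has $O(n)$ possibilities. For given $p,k_1,\dots,k_p$, the number of systems is thus $O\{n^N(\log n)^{k+1}\}$, where

$$N=p+\Big\lfloor\Big(k-\sum_i k_i\Big)\Big/g\Big\rfloor.$$

*Step 3: covariances.* Shifting $\phi\in\mathcal B$ by $i$ places changes it by a vector of squared norm at most $C\min(1,|i|/L)$. By dominated convergence, uniformly over unit vectors $v$,

$$\operatorname{Cov}\{X(v),X(\phi)\}=\sigma_\infty^2\langle v,\phi\rangle+o_L(1).$$

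Using a long box or a long triangle in (3.1) shows that $\sigma_\infty^2\le g\kappa/2$. Also $\operatorname{Var}X(w_i)\le k_i\kappa/2$. Distinct bumps are more than $L$ apart, so their covariances are $o_L(1)$.

Divide each $X(\phi)$ by $(g\kappa/2)^{1/2}$ and each $X(w_i)$ by $(k_i\kappa/2)^{1/2}$. The resulting Gaussian vector has bounded dimension and covariance at most $\{1+o_L(1)\}$ times the identity. We apply a chi-squared tail bound, with a union bound over systems and separately over single bumps. With probability tending to one,

$$\sum_\phi\frac{X(\phi)^2}{g}+\sum_i\frac{X(w_i)^2}{k_i}\le\{\kappa N+o_L(1)\}\log n,\qquad \frac{X(w_i)^2}{k_i}\le\{\kappa+o_L(1)\}\log n.\tag{B.3}$$

Multiply the first inequality by $g$ and, for each $i$, add $k_i-g$ times the second. The sum of squares in (B.2) is then at most

$$\Big[\kappa\Big\{gN+\sum_i(k_i-g)\Big\}+o_L(1)\Big]\log n.$$

The integer in braces is at most $k$, and is zero if $k<g$. This proves the lemma for the mean and slope problems.

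*Step 4: spikes.* Split the changepoints into clusters at gaps longer than $L$. For a cluster of $k_i$ changepoints running from $s$ to $e$, let $v_i=h1_{(s,e+L]}$. Clusters with $e+L>n$ contribute $O_P(1)$, as do the first $L$ points of the initial piece. Everything else outside the $v_i$ has norm at most $\alpha^L$ and is negligible.

Continuing the last exponential of $v_i$ to infinity changes it by at most $C\alpha^L\|v_i\|$, and leaves at most $k_i$ changepoints. So every unit vector $w$ of this form has $\operatorname{Var}X(w)\le k_i\kappa/2+o_L(1)$. Taking nets as before gives (B.2) with $\mathcal B$ empty, together with the second inequality in (B.3). Since $\sum k_i\le k$, the lemma follows. ∎

*Condition 2.1(i).* Fix $\eta>0$ and an integer $J\ge\max\{g,2(2q\kappa+1)/\eta\}$. If $h$ has $k>J$ changepoints, cut $(0,n]$ into at most $k/J+1$ intervals with at most $J$ changepoints each. Extending the restriction $h_i$ to one of these by zero adds at most $2q$ changepoints.

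Apply Lemma B.1 for every number of changepoints up to $J+2q$. With probability tending to one, all such $h$ satisfy

$$X(h)^2\le\sum_iX(h_i)^2\le\{\kappa k+(k/J+1)(2q\kappa+1)\}\log n\le(\kappa+\eta)k\log n.$$

Together with the lemma for $k\le J$, this shows that

$$H=\sup_h\Big[X(h)-\sqrt{\{\kappa k1(k\ge g)+\eta(k+1)\}\log n}\Big]$$

has non-positive median for large $n$. Now $H$ is a $\sqrt{\bar r}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $P(H>y)\le e^{-y^2/(2\bar r)}$ for $y>0$.

Since $M_{\eta(\kappa+1+\eta)}\le(1+1/\eta)H_+^2$ and $\eta$ is arbitrary, the condition holds for large $n$. For bounded $n$, use $M_\eta\le\sum_{t\le n}z_t^2$.

*Condition 2.1(ii).* Take $\gamma<\gamma'<\kappa$. Choose a unit vector $h$ with $k$ changepoints and $v=\operatorname{Var}X(h)>\gamma'k/2$. After translation, $h$ vanishes for $t\le0$ and is eventually zero or geometrically decreasing.

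Put $l=\lceil\log^2n\rceil$ and $y=(\gamma'k\log n)^{1/2}$. For $0\le i<\lfloor n/l\rfloor$, let $X_i=\sum_{t=1}^lh_tz_{il+t}$. The number $Q$ of indices with $X_i\ge y$ has mean $n^{1-\gamma'k/(2v)+o(1)}$, which tends to infinity.

Gebelein's (1941) inequality states that functions of two jointly Gaussian variables have absolute correlation at most that of the variables themselves. As $\sum_{i'}|\operatorname{Cov}(X_i,X_{i'})|\le\bar r\|h\|_1^2$, it gives $\operatorname{Var}Q\le C\,EQ$. Thus $Q\to\infty$ in probability.

For fixed $B$, add translates of $yh$ to $f^*$ at $B$ of these locations. This uses at most $Bk$ changepoints and gains at least $By^2-o_P(1)$. Choosing $B$ with $Bk(\gamma'-\gamma)>A$ completes the proof. ∎

### B.2 Proof of Proposition 3.2

We first derive the spike signal strength. Put $s=(1-\alpha^{2n})/(1-\alpha^2)$. On $N_j$ the new spike has squared norm $\Delta^2s$. Its inner product with $(1,\alpha,\dots,\alpha^{2n-1})$ is $\Delta\alpha^ns$, and that vector has squared norm $s(1+\alpha^{2n})$. The squared residual is $\Delta^2s/(1+\alpha^{2n})$, as stated.

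If $k(f;N_j)=0$, then on $N_j$ the vector $h$ lies in a fixed space of dimension $q+1$ and has $\|h\|^2\ge b^*\log T$. For any $\zeta>0$, it is likely that $|X(h)|\le\zeta\sqrt{\log T}$ on this space. This gives Condition 2.2(i).

For (ii), consider fits with at most one changepoint in a cell, with its stencil in $N_j$. Apply Condition 2.1(i) to all multiples of $h$ on the four regions of the cell. On each region either $k<g$, or $k=1$ and the region has length at most $\log T$. So it is likely that, for all such fits,

$$|\langle z,h\rangle|\le\|h\|\sqrt{\eta'\log T}\quad\text{on the cell}.$$

A gain of at least $-\eta'\log T$ then forces $\|h\|^2\le9\eta'\log T$ on each of the two cells. It now suffices to construct a join of the same form with $\|f'-f^*\|\le C\|h\|$ on $V$, since its gain is then at least $-C\eta'\log T$.

Let $\hat\tau$ be the changepoint of $f$ in $U_j$. We construct the join from $f$ to $f^*$; the other direction is symmetric.

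*Mean.* Use $f$ up to $\hat\tau$, the value $f^*_{\tau_j+1}$ on $(\hat\tau,\tau_{j+1}]$, and $f^*$ afterwards. A new error arises only if $\hat\tau<\tau_j$. In that case $f$ takes a single value $\theta$ on $(\hat\tau,\tau_j+n_j]$, and the new squared error is

$$(\tau_j-\hat\tau)\Delta_j^2\le2(\tau_j-\hat\tau)(\theta-f^*_{\tau_j})^2+2n_j(\theta-f^*_{\tau_j+1})^2\le2\|h\|^2.\tag{B.4}$$

*Slope.* Use $f$ up to $\hat\tau$, use $f^*$ from $\tau_{j+1}$, and interpolate linearly in between. Let $\psi$ be the difference between the middle lines of $f$ and $f^*$. It equals $h$ on at least a third of $[\tau_j,\tau_{j+1}]$. Hence $|\psi|\le C\delta_{j+1}^{-1/2}\|h\|$ on $[\tau_j-n_j,\tau_{j+1}+n_{j+1}]$.

On $[\hat\tau,\tau_{j+1}]$, the new line differs from the true middle line by a function $\psi_1$ with $|\psi_1|\le|\psi(\hat\tau)|$. On this interval the new error is $h+\psi_1-\psi$ up to $\tau_j$, and $\psi_1$ afterwards. The norm bound follows.

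*Spike.* Here $\Delta_j^2\ge(1-\alpha^2)b^*\log T$. If $\hat\tau\ne\tau_j$, then $|h_{\tau_j+1}-\alpha h_{\tau_j}|=|\Delta_j|$, so $\|h\|^2\ge\Delta_j^2/2$. This is impossible for small $\eta'$. Thus $\hat\tau=\tau_j$, and we switch from $f$ to $f^*$ there. ∎

### B.3 Proof of Corollary 3.1

Part (i) follows from Theorem 3.1, because $\mathcal S(\Delta_j,n_j)\ge\{A/4-o(1)\}\log T$.

For (ii), let $f^*$ alternate between $\pm\Delta/2$, with $\tau_j=j\lceil A\Delta^{-2}\log T\rceil$ for $j\le m^*$. Fix $b\in(A/4,\kappa)$. By Theorem 2.1, with probability tending to one, every $\beta\le b\log T$ gives more than $m^*$ changes.

The fit that equals zero up to $\tau_{m^*}$, and $f^*$ afterwards, has one changepoint and gain $-\{A/4+o_P(1)\}m^*\log T$. A fit of the kind required by $\mathcal E$ has one changepoint in each cell. By Condition 2.1(i) with $g=2$, the largest gain of such a fit is $o_P(m^*\log T)$. So the one-change fit beats all of them, for every $\beta\ge b\log T$. ∎

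## Appendix C: Proofs of Section 3.2

For a non-negative function $F$ of $(Y_s)_{s>t}$, the density bounds give

$$K^{-1}EF\le E(F\mid Y_s,\ s\le t)\le K\,EF.\tag{C.1}$$

The reversed chain satisfies the same assumption and has the same $\lambda$. Both lemmas below therefore also hold backwards in time.

### C.1 Two maximal inequalities

**Lemma C.1.** *Let $\xi_t=\xi(Y_t)$ satisfy $Ee^{|\xi_1|/v}\le2$, and put $S_n=\sum_{t\le n}(\xi_t-E\xi_1)$. There is a $C$, depending only on $K$, such that for $0<\nu\le1/v$ and $x\ge0$,*

$$P(S_n\ge x+C\nu v^2n\text{ for some }n)\le Ce^{-\nu x}.$$

*Proof.* Rescale so that $v=1$. Let $\Pi$ be the transition operator and $\bar\xi=\xi-E\xi_1$. The upper density bound makes $\Pi\bar\xi$ bounded. The lower bound makes $\Pi$ contract oscillations by the factor $1-1/K$. Hence $\varphi=\sum_{i\ge1}\Pi^i\bar\xi$ is bounded.

The variables $d_t=\bar\xi(Y_t)+\varphi(Y_t)-\varphi(Y_{t-1})$ are martingale differences with $E(e^{|d_t|}\mid\text{past})\le C$. Thus $E(e^{\nu d_t}\mid\text{past})\le e^{C\nu^2}$ for $\nu\le1$. Apply the maximal inequality for non-negative supermartingales. ∎

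Taking $\nu=1/(v\sqrt N)$ shows that every $L^p$ norm of $\max_{n\le N}|S_n|$ is $O(v\sqrt N)$.

**Lemma C.2.** *We have $0<\lambda<\infty$. For each $0<\nu<\lambda$ there are $c_0,C>0$ such that*

$$A_N=\max_{0\le n\le N}\sup_u\{W_n(u)+c_0n\omega(u)\}\quad\text{satisfies}\quad Ee^{\nu A_N}\le C\log(2N).$$

*Proof.* By (L3) and continuity of $\rho$, there are $u$ and $y>0$ with $p=P\{W_1(u)\ge y\}>0$. Then $Ee^{\nu W_n(u)}\ge(pe^{\nu y}/K)^n$, so $\lambda<\infty$.

Write $\ell(u)=\rho(z_1-u)-\rho(z_1)$. There are $B,U\ge1$ such that $E\min\{\ell(u),B\}\ge c$ for $|u|>U$. For bounded $\rho$ this follows from (L3), and otherwise from dominated convergence.

For $|u|>U$, apply Lemma C.1 to $-\min\{\ell(u),B\}$ with constant $v$. For $|u|\le U$, apply it to $-\ell(u)$ with $v=C|u|$. In both cases the mean is at most $-cv^2$. So, for small enough $\nu'>0$,

$$Ee^{\nu'W_n(u)}\le Ce^{-c_1n\omega(u)}\quad\text{for all }n,u.\tag{C.2}$$

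Hence $\lambda>0$. By Hölder's inequality, (C.2) extends to every $\nu'\in(0,\lambda)$, with constants depending on $\nu'$. Fix $\nu'\in(\nu,\lambda)$ and put $c_0=c_1/(2\nu')$.

*Maximum over $n$.* Fix $u$ and let $a_n=Ee^{\nu'W_n(u)}$. By (C.1), $Ka_n$ is submultiplicative and $a_n/K$ is supermultiplicative. Therefore $r^n/K\le a_n\le Kr^n$ for some $0<r\le e^{-c_1\omega(u)}$.

Let $\sigma$ be the first $n$ with $e^{\nu'W_n(u)}r^{-n}\ge e^{\nu'x}$. Splitting at $\sigma$ and using (C.1) gives

$$Kr^N\ge a_N\ge K^{-2}r^Ne^{\nu'x}P(\sigma\le N).$$

It follows that $\bar W(u)=\sup_n\{W_n(u)+2c_0n\omega(u)\}$ satisfies $P\{\bar W(u)>x\}\le K^3e^{-\nu'x}$.

*Maximum over $u$.* In the spirit of Davies (1977), we bound a supremum by a total variation. Put $F_n(u)=W_n(u)+c_0n\omega(u)$. Since $F_n(0)=0$,

$$e^{\nu A_N}\le1+\nu\int\max_{n\le N}|F_n'(u)|e^{\nu F_n(u)}\,du.$$

For $|u|\le U$, the integrand is at most $e^{\nu\bar W(u)}\max_{n\le N}|F_n'(u)|e^{-\nu c_0n\omega(u)}$. For almost every such $u$ we have $|EF_n'(u)|\le Cn|u|$. Apply Hölder's inequality, and then Lemma C.1 to $\rho'(z_t-u)$ on dyadic ranges of $n$. The mean of the integrand is at most

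$$C\sum_{2^i\le N}(2^{i/2}+2^i|u|)e^{-c2^iu^2}\le C\min(|u|^{-1},\sqrt N).$$

Its integral over $[-U,U]$ is at most $C\log(2N)$.

For $|u|>U$, replace the maximum by a sum over $n$, and bound $|F_n'(u)|$ by $\sum_{t\le n}|\rho'(z_t-u)|$. Use (C.1) to separate time $t$ from the other times. Since $Ee^{\nu W_n(u)}\le Ke^{-2\nu c_0n}$, the mean of the integrand is at most

$$C\sum_{n\ge1}ne^{-\nu c_0n}\ E\big\{e^{\nu\rho(z_1)}|\rho'(z_1-u)|e^{-\nu\rho(z_1-u)}\big\}.$$

By (L1), $\int|\rho'|e^{-\nu\rho}\le2/\nu$. It remains to check that $Ee^{\nu\rho(z_1)}<\infty$, which is clear for bounded $\rho$. Otherwise, the bound $a_1\le K$ at an integer $u=i$ gives

$$E\{e^{\nu'\rho(z_1)};\ i\le z_1<i+1\}\le Ke^{\nu'\rho(1)}.$$

Hence $Ee^{\nu\rho(z_1)}\le C\sum_i\exp\{-(\nu'-\nu)\min_{[i,i+1]}\rho\}$, which is finite by (L1). ∎

### C.2 Proofs of Propositions 3.3 and 3.4

*Condition 2.1(i).* Fix $0<\nu<\lambda$. On a change-free interval of length at most $n$, let $V$ be the largest gain of a fit with at most one changepoint.

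For integers $i,j\ge0$, consider the event that some split has best left gain at least $i$ and best right gain at least $j$. Stop at the first time the best left gain reaches $i$. By (C.1), the event has probability at most $KP(A_n\ge i)P(A_n'\ge j)$, where $A_n'$ is the backward version of $A_n$. Summing against $e^{\nu(i+j+2)}$ gives $Ee^{\nu V}\le C\log^2(2n)$.

Now cut a fit with $k$ changepoints at every second changepoint. With $p=\lfloor k/2\rfloor$, there are at most $n^p$ choices of cuts. For each choice, the gain is bounded by $p+1$ variables of the form $V$ on disjoint intervals. By (C.1), for change-free $S$ of length $n$,

$$E\exp\Big\{\nu\sup_{k(f;S)=k}G(f;S)\Big\}\le n^p\{C\log^2(2n)\}^{p+1}.\tag{C.3}$$

Choose $\nu<\lambda$ with $(2\kappa+\eta)\nu\ge1$. Since $k1(k\ge2)\ge2p$,

$$Ee^{\nu M_\eta(S)}\le2\sum_{p=0}^n\{Cn^{-\eta\nu}\log^2(2n)\}^{p+1},$$

which is bounded in $n$.

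*Condition 2.1(ii).* Take $\gamma<\gamma'<\kappa$, and $\nu>\lambda$ with $2\gamma'\nu<1$. There are $n_0$, $u$ and $y>0$ with $P\{W_{n_0}(u)\ge y\}\ge Ke^{-\nu y}$. Otherwise all exponential moments of order less than $\nu$ would be uniformly bounded, contradicting the definition of $\lambda$.

Consider a run of $\lceil2\gamma'(\log n)/y\rceil$ blocks of length $n_0$. By (C.1), adding $u$ to $f^*$ on this run gains at least $2\gamma'\log n$ with conditional probability at least $cn^{-2\gamma'\nu}$, given the past. The region holds of order $n/\log n$ disjoint runs. So the number of successful runs dominates a binomial variable whose mean tends to infinity. Each success uses at most two changepoints, and increases $G-\gamma k\log n$ by at least $2(\gamma'-\gamma)\log n$. This proves Proposition 3.3.

*Condition 2.2.* Use Lemma C.2 with $\nu=\lambda/2$. Consider the change-free intervals $I\subset U_j$ that have an endpoint at $\mu_{j-1}$, $\tau_j$ or $\mu_j$. For any $\eta'>0$, it is likely that, for all such $I$ and all $u$,

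$$G(f^*+u;I)\le\eta'\log T-c_0|I|\omega(u).\tag{C.4}$$

Since $\omega(u+v)\le2\omega(u)+2\omega(v)$, a fit that is constant on $N_j$ then has

$$G(f;N_j)\le2\eta'\log T-c_0n_j\omega(\Delta_j)/2.\tag{C.5}$$

This gives part (i).

On a correct cell, $f-f^*$ is constant on each of at most three such intervals. If the total gain is at least $-\eta'\log T$, then each interval has gain at least $-3\eta'\log T$ and satisfies $c_0|I|\omega(u)\le4\eta'\log T$.

Use the join for the mean problem from Section B.2. It keeps some of these intervals, and may add a shift of $\pm\Delta_j$ between $\hat\tau$ and $\tau_j$. The jumps are bounded, so the argument of (B.4), with $\omega$ in place of squares, gives $|\hat\tau-\tau_j|\Delta_j^2\le C\eta'\log T$.

Apply Lemma C.1 to $\ell(\pm\Delta_j)$, starting from $\tau_j$, with $v=C|\Delta_j|$ and $R(\pm\Delta_j)\le C\Delta_j^2$. It is likely that, for all $\hat\tau$, the added shift loses at most $\eta'\log T+C|\hat\tau-\tau_j|\Delta_j^2$. So the join has gain at least $-C\eta'\log T$, which gives part (ii). ∎

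Both joins here can be completed within the single cell $U_j$, on a likely event that depends only on the noise in that cell. We call the cell *typical* when this event holds.

### C.3 Proof of Theorem 3.2

The first assertion follows from Proposition 3.3. Fix $b_1\in(\kappa,(1+\epsilon/2)\kappa)$ and put $b_2=(1+\epsilon)\kappa$. By Theorem 2.1(ii), it suffices to prove $\mathcal E(\beta)$ simultaneously for $b_1\le\beta/\log T\le b_2$. We use the notation $e_j$, $k_j$ and $k'$ of Appendix A, where the case $m^*=0$ was treated.

Apply (C.5) with a large constant in place of $\eta'$. For large enough $C_0$, with probability tending to one, every fit that is constant on some $N_j$ has gain at most $-(b_2+4\kappa)\log T$ there. We work on this event.

*Moment bounds.* Choose $\nu\in[\lambda/2,\lambda)$ with $\nu b_1>1/2$. Note that $4\kappa\nu\ge1$. We bound the gain on a cell by the sum of the best gains on its four regions, except that for $k'=0$ we use the deterministic bound on $N_j$. This gives lower bounds $E_j$ and $E_j'$ for $e_j$, valid when the cell is correct and wrong respectively. Both depend only on the noise in $U_j$.

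Fix the numbers of changepoints in the four regions. By (C.1) and (C.3), the sum of the best gains has $\nu$-exponential moment at most

$$|U_j|^p\,n_j^{p'}(C\log^2T)^{k_j+4},$$

where $2p\le k_j-k'$ and $p'\le\lfloor k'/2\rfloor$. There are three cases.

- If the cell is correct, then $p=p'=0$.
- If $k'\ge1$ and $k_j\ge2$, then $2p+p'\le k_j-1$. Hence $|U_j|^pn_j^{p'}\le w_jT^{(k_j-1)/2}$, where $w_j=|U_j|/T+n_j/\sqrt T$ and $\sum_jw_j\le2$. The penalty contributes a factor of at most $T^{-\nu b_1(k_j-1)}$.
- If $k'=0$, then $|U_j|^p\le T^{k_j/2}$. The penalty and the loss on $N_j$ together contribute a factor of at most $T^{-1-\nu b_1k_j}$.

For each $k_j$ there are at most $(k_j+1)^4$ allocations of changepoints to regions. Summing over these and over $k_j$ gives, for some $d>0$,

$$\max_jE\,T^{-\nu E_j}\le T^{o(1)},\qquad \sum_jE\,T^{-\nu E_j'}=O(T^{-2\nu d}).$$

Fix an integer $B$. By (C.1), Markov's inequality and a union bound, with probability tending to one, every stretch of at most $B$ cells satisfies

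$$\sum e_j\ge-4\kappa,\qquad\text{and}\qquad\sum e_j\ge d\ \text{ if it contains a wrong cell}.\tag{C.6}$$

*Local repair.* Choose $\eta'\le d/20$ so small that the joins in Section C.2 lose at most $(d/20)\log T$. Each cell is atypical with probability $O(T^{-c})$. By (C.1), there is an integer $J$, not depending on $B$, such that with probability tending to one no $B$ consecutive cells include more than $J$ atypical ones. Choose $B$ with $(B-J)\eta'-4\kappa J\ge4\kappa+d$.

For a minimiser, call a cell *usable* if it is typical and correct and has $e_j\le\eta'$. By (C.6), every other typical cell has $e_j\ge\eta'$, and every cell has $e_j\ge-4\kappa$. Thus any $B$ consecutive unusable cells have $\sum e_j\ge4\kappa+d$.

Suppose there is a wrong cell, and take the maximal stretch of unusable cells containing it. This stretch has $\sum e_j\ge d$. For at most $B$ cells this is (C.6). For a longer stretch, split it into groups of $B$ cells and one shorter remainder.

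By (C.4), each of the usable cells that flank the stretch has $e_j\ge-3\eta'$. Replace the fit by joins on these cells, of which there are at most two, and by $f^*$ on the stretch. As in Appendix A, this lowers $\sum e_j$ from at least $7d/10$ to at most $d/10$, contradicting optimality. Hence every cell is correct. ∎
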